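\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{I\{#1\}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\FDR}{\mathrm{FDR}}
\def\qed{\hfill\rule{2mm}{2mm}}

\begin{document}

\title{A Universal Reduction of FDR Control to PFER Control, with Application to Graphically Structured Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Lynch and Romano (2018) obtain control of the false discovery rate (FDR) by running a procedure that controls the per-family error rate (PFER) at level $\alpha R$, where $R$ is the resulting number of rejections. Their theorem requires the error to split into binary pieces, each with a fixed share of the level and a positive dependence property. We show that, for independent $p$-values, these requirements can be dropped at a vanishing cost in level. Replace the $p$-values above a fixed cutoff $\lambda<1$ by one. We give an explicit function $\xi(\beta)=\beta\{1-O(\log\log\beta/\log\beta)\}$ such that \emph{every} monotone PFER controlling procedure, run at level $\xi(\alpha R)$, controls the FDR at level $\alpha$ for any number $m$ of hypotheses. The order $\log\log\beta/\log\beta$ cannot be improved. The cutoff is also necessary: without it, the best valid multiplier of the level is asymptotic to $1/(e\log\log m)$. The reduction extends to other two-parameter error rates, such as the $k$-FDR. We apply it to hypotheses on a directed acyclic graph (DAG) with error budgets that vary with the level.
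\end{abstract}

\noindent KEY WORDS: DAG, false discovery rate, hypercontractivity, multiple testing, per-family error rate, self-consistency.

\section{Introduction}

When hypotheses are structured, the decision on one of them usually depends on the $p$-values of many others. The expected number of false rejections, or per-family error rate (PFER), of such a procedure can often be bounded by linearity. Its false discovery rate (FDR) is harder to handle because the denominator is random. A general way of passing from the first guarantee to the second is therefore valuable.

Guo, Lynch and Romano (2018), henceforth GLR, proposed one. Their GELS procedure runs a PFER controlling \emph{base} procedure at level $\alpha R$, where $R$ is the largest $r$ such that level $\alpha r$ yields at least $r$ rejections. Applied to the Bonferroni procedure, it gives the procedure of Benjamini and Hochberg (1995). The main result of GLR, their Theorem 3.1, proves error control under three conditions, C1--C3. The error must be bounded by a sum of binary errors. Each of these must use a share of the level that does not change with the level, and each must satisfy a positive dependence assumption. GLR show by example that PFER control alone is not enough, even for two independent $p$-values. This leaves open how much is lost when C1--C3 fail.

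The answers known to us are of two kinds. The first ignores independence. The arguments of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008) apply to any base procedure, but they divide the level by about $\log m$ or replace $\alpha r$ by a function of smaller order than $r$. Under arbitrary dependence the logarithmic loss is unavoidable (Guo and Rao, 2008). The second kind restricts the base procedure. Roquain and van de Wiel (2009) and D\"ohler et al.\ (2018) allow each hypothesis its own nonrandom thresholds. For such single step base procedures, the theorem of Barber and Samworth (2025) on compound $p$-values gives $\FDR\le1.93\alpha$. Ignatiadis et al.\ (2026) allow data-dependent weights, with thresholds linear in the level. For hypotheses on a directed acyclic graph (DAG), Ramdas et al.\ (2019), Katsevich et al.\ (2023) and Bogomolov and Nandi (2025) prove FDR control for particular constructions.

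In this paper we treat all monotone base procedures at once. Our main result (Theorem \ref{T:main}) removes C1--C3 under independence. We set the $p$-values above an arbitrary cutoff $\lambda<1$ to one, and we deflate each level $\beta$ to an explicit $\xi(\beta)$ that depends on neither $m$ nor the base procedure. The error rate is then at most $\alpha$ in finite samples, while
\[
1-\xi(\beta)/\beta=O(\log\log\beta/\log\beta).
\]
Theorem \ref{T:rate} shows that this order is optimal, and Theorem \ref{T:nocut} determines the loss when there is no cutoff. With the cutoff but no deflation, the FDR is at most $\alpha\{\log(1/\alpha)+C\}$ for all $m$ (Theorem \ref{T:max}). A bound of this form was proved by Su (2018) for procedures that comply with the Benjamini--Hochberg thresholds. As a first step we replace C1--C3 by one condition that is necessary and sufficient for validity at every monotone data-dependent level (Proposition \ref{P:exact}). Both the theorem of GLR and ours follow by verifying it.

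The main ingredient is Lemma \ref{L:tail}. It says that a monotone procedure with a cutoff, whose \emph{expected} error is at most $\beta$ under all configurations, rarely has an error much above $\beta$. Its proof uses the hypercontractive method of Kahn, Kalai and Linial (1988), in the form due to Talagrand (1994), and the binary expansion device of Bourgain et al.\ (1992). The final integration is modeled on sharp threshold arguments such as that of Friedgut and Kalai (1996). What we add is the observation that influences are automatically small at a least favorable configuration.

Section 2 fixes notation, and Section 3 gives the exact condition. The reduction is stated in Section 4 and its optimality in Section 5. Section 6 treats DAGs, Section 7 concludes, and Section 8 contains the proofs.

\section{Preliminaries}

We test $H_1,\dots,H_m$ using $P=(P_1,\dots,P_m)\in[0,1]^m$. Write $[m]=\{1,\dots,m\}$, and let $I_0$ index the true hypotheses. We always assume that $\Pr(P_i\le t)\le t$ for $i\in I_0$ and $t\in[0,1]$. Vectors are ordered coordinatewise, and logarithms are natural.

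\begin{assumption}\label{A:ind} \emph{(Independence).}
The $P_i$, $i\in I_0$, are mutually independent, and are jointly independent of $(P_i)_{i\notin I_0}$.
\end{assumption}

An \emph{error measure} is a non-decreasing set function $\Lambda:2^{[m]}\to[0,\infty)$ with $\Lambda(\emptyset)=0$. The error $L$ of a procedure is the value of $\Lambda$ at its set of false rejections, and $V$ is the size of that set. For $\kappa\ge1$, we call $\Lambda$ \emph{$\kappa$-regular} if, for all $A\subseteq[m]$ and $i\in A$,
\begin{equation}\label{E:reg}
\Lambda(A)-\Lambda(A\setminus\{i\})\le\kappa,\qquad
\sum_{j\in A}\{\Lambda(A)-\Lambda(A\setminus\{j\})\}\le\kappa\Lambda(A).
\end{equation}
This is a version of the self-bounding property of Boucheron et al.\ (2000). It holds for $L=V$ with $\kappa=1$, and for $L=V\ind{V\ge k}$ and $L=\ind{V\ge k}$ with $\kappa=k$.

Let $R$ be the number of rejections and let $W:\{0,\dots,m\}\to(0,1]$ be non-increasing. Following GLR, we aim for $E(W(R)L)\le\alpha$, where $\alpha\in(0,1)$. The FDR corresponds to $L=V$ and $W(r)=1/(r\vee1)$. The $k$-FDR corresponds to $L=V\ind{V\ge k}$ and $W(r)=1/(r\vee k)$. Put $\beta_r=\alpha/W(r)$, so that $\alpha\le\beta_0\le\dots\le\beta_m$.

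A \emph{base procedure} is a family of nonrandomized rejection sets $\cR(\beta,p)\subseteq[m]$, $\beta>0$, that are Borel in $p\in[0,1]^m$. Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$. For $S\subseteq[m]$, the Dirac-uniform vector $U^S$ has coordinates $U_i$ for $i\in S$ and $0$ for $i\notin S$. We impose two conditions.

\medskip
\textbf{Condition B1:} $\cR(\beta,p)\subseteq\cR(\beta',p')$ whenever $\beta\le\beta'$ and $p'\le p$.

\medskip
\textbf{Condition B2:} $E\Lambda(S\cap\cR(\beta,U^S))\le\beta$ for all $\beta>0$ and $S\subseteq[m]$.

\medskip
\noindent Condition B2 holds whenever the base procedure strongly controls $E(L)$ under independence.

\begin{exmp}\rm
Take any finite nested family of rules $\emptyset=A_0(p)\subseteq A_1(p)\subseteq\cdots$, each of which rejects more when the $p$-values decrease. At level $\beta$, use the last $A_t$ for which $\max_S E\Lambda(S\cap A_t(U^S))\le\beta$. This base procedure satisfies B1 and B2. Thus B2 only calibrates the level and does not restrict the form of the rule. \qed
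\end{exmp}

For $\lambda\in(0,1]$, let $p^\lambda$ be the vector obtained from $p$ by replacing each coordinate larger than $\lambda$ by $1$.

\begin{definition}\label{D:gels} \emph{(The $(\xi,\lambda)$-GELS Procedure).}
Let $\xi:[\alpha,\infty)\to(0,\infty)$ be non-decreasing. Compute
\[
R=\max\{r\in\{0,\dots,m\}: r\le|\cR(\xi(\beta_r),P^\lambda)|\},
\]
and reject the hypotheses in $\cR(\xi(\beta_R),P^\lambda)$.
\end{definition}

The procedure of GLR is the case where $\xi$ is the identity, written $\mathrm{id}$, and $\lambda=1$. Under B1, exactly $R$ hypotheses are rejected (GLR, Remark 3.1), and $R$ is a non-increasing function of $P$. The cutoff has no effect on a rule that only compares $p$-values with thresholds of at most $\lambda$. We write
\[
L^\lambda(\beta)=\Lambda(I_0\cap\cR(\beta,P^\lambda)),\qquad
\varepsilon(x)=\frac{\log\log x}{\log x}.
\]

\section{An Exact Condition}

In this section the dependence among the $p$-values is arbitrary. Let $L_0,\dots,L_m$ be bounded nonnegative Borel functions of $P$. We think of $L_r$ as the error made at the level assigned to $r$ rejections.

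\medskip
\textbf{Condition C:} There are probability measures $Q_0,\dots,Q_m$ on $[0,1]^m$ such that
\begin{itemize}
\item[(i)] $E(L_r\ind{P\in A})\le\beta_rQ_r(A)$ for all $r$ and all Borel sets $A$;
\item[(ii)] $Q_r(A)$ is non-increasing in $r$ for every decreasing Borel set $A$.
\end{itemize}

\begin{proposition}\label{P:exact}
Condition C holds if and only if $E(W(N)L_N)\le\alpha$ for every $N$ with values in $\{0,\dots,m\}$ that is a non-increasing Borel function of $P$.
\end{proposition}

\begin{remark}\label{R:glr}\rm
This contains Theorem 3.1 of GLR, whose proof also uses that $R$ is non-increasing in $P$. Their condition C1 bounds the error at level $\beta$ by $\sum_iL^{(i)}(\beta)$, where each term is non-increasing in $P$ and takes only the value $0$ and one positive value. Condition C2 is $EL^{(i)}(\beta)\le c_i\beta$ with $\sum_ic_i\le1$. Condition C3 says that the law of $P$ given $L^{(i)}(\beta)>0$ is stochastically non-decreasing in $\beta$. Let $Q_{i,r}$ be this law at $\beta_r$. If it is undefined, use the nearest $r$ at which it is defined, or the point mass $\delta_0$ if there is none. Then
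\[
Q_r=\sum_ic_iQ_{i,r}+\Big(1-\sum_ic_i\Big)\delta_0
\]
satisfies condition C. \qed
\end{remark}

\section{A Reduction for Every Monotone Base Procedure}

Throughout this section, $\lambda\in(0,1)$, the error measure is $\kappa$-regular, the base procedure satisfies B1 and B2, and
\[
\tau=\kappa/(1-\lambda).
\]
Markov's inequality gives $\Pr(L^\lambda(\beta)\ge t\beta)\le1/t$. The next lemma raises the exponent from $1$ to a multiple of $\log\beta$.

\begin{lemma}\label{L:tail}
Suppose that the true null $p$-values are mutually independent. If $\rho=(\log\beta)/(12\tau)\ge1$, then
\[
\Pr(L^\lambda(\beta)\ge t\beta)\le4e(\rho+1)\,t^{-\rho}\qquad\text{for all }t>0.
\]
\end{lemma}

We now define the deflation. Let $k_0=\lceil576\tau^2\rceil$ and $x_k=e^{\sqrt k}$. For $k\ge k_0$, let
\[
t_k=k^{24\tau/\sqrt k},\qquad b_k=\frac{t_kx_k}{1-34/k}.
\]
Put $k(\beta)=\max\{k\ge k_0:b_k\le\beta\}$ if $\beta\ge b_{k_0}$, and $k(\beta)=k_0-1$ otherwise. Define the non-decreasing function
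\begin{equation}\label{E:xi}
\xi(\beta)=
\begin{cases}
\min\left\{x_{k_0},\ \dfrac{0.9\,\beta}{1+\log(b_{k_0}/\alpha)}\right\}&\text{if }\alpha\le\beta<b_{k_0},\\[3mm]
x_{k(\beta)}&\text{if }\beta\ge b_{k_0}.
\end{cases}
\end{equation}
It depends only on $\alpha$ and $\tau$.

\begin{theorem}\label{T:main}
Let $\xi$ be given by (\ref{E:xi}). For every $m$, every weight function $W$, every $\kappa$-regular error measure and every base procedure satisfying B1 and B2, the $(\xi,\lambda)$-GELS procedure has
\[
E(W(R)L)\le\alpha
\]
under Assumption \ref{A:ind}. Moreover,
\begin{equation}\label{E:rate}
\frac{\xi(\beta)}{\beta}=1-\{48\tau+o(1)\}\frac{\log\log\beta}{\log\beta}\qquad\text{as }\beta\to\infty,
\end{equation}
and $\xi(\beta)\ge\beta/\{C\log(e/\alpha)\}$ for all $\beta\ge\alpha$, where $C$ depends only on $\tau$.
\end{theorem}

In particular, every monotone procedure that controls the PFER under independence yields one that controls the FDR. The fraction of the level $\alpha R$ that is given up tends to zero as $R$ grows, however large $m$ is.

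Our next result bounds the error when no deflation is used. It holds for any data-dependent choice of level, and the false null $p$-values may depend on the true ones in any way.

\begin{theorem}\label{T:max}
Suppose that the true null $p$-values are mutually independent. There is a constant $C$, depending only on $\tau$, such that
\begin{align}
E\sup_{\beta\ge\alpha}\frac{L^\lambda(\beta)}{\beta}&\le\log(1/\alpha)+C,\label{E:max1}\\
E\Big(\sup_{\beta\ge a}\frac{L^\lambda(\beta)}{\beta}-1\Big)_+&\le C\varepsilon(a)\qquad\text{for }a\ge C.\label{E:max2}
\end{align}
Hence the $(\mathrm{id},\lambda)$-GELS procedure has $E(W(R)L)\le\alpha\{\log(1/\alpha)+C\}$.
\end{theorem}

\begin{remark}\rm
In the FDR case, (\ref{E:max2}) also bounds the false discovery proportion of the undeflated procedure. By Markov's inequality, for $\delta>0$ and $a\ge C$,
\[
\Pr\{V>(1+\delta)\alpha R,\ \alpha R\ge a\}\le C\varepsilon(a)/\delta .
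\]
So a violation of the nominal level by a fixed factor is likely only when there are few rejections. \qed
\end{remark}

\section{Optimality of the Reduction}

Theorem \ref{T:main} has three costs: the term $\varepsilon(\beta)$ at large levels, the factor $\log(e/\alpha)$ at small levels, and the cutoff. We show that each is necessary. In this section $L=V$ and $W(r)=1/(r\vee1)$. Let $\FDR^*_m(\xi,\lambda)$ be the supremum of the FDR of the $(\xi,\lambda)$-GELS procedure, taken over all base procedures for $m$ hypotheses that satisfy B1 and B2 and all distributions that satisfy Assumption \ref{A:ind}. Call $(\xi,\lambda)$ \emph{universal} if $\FDR^*_m(\xi,\lambda)\le\alpha$ for every $m$.

\begin{theorem}\label{T:rate}
Let $\alpha,\lambda\in(0,1)$. If $(\xi,\lambda)$ is universal, then for infinitely many integers $r$,
\[
\frac{\xi(\alpha r)}{\alpha r}<1-\frac{\lambda^2}{80}\,\frac{\log\log r}{\log r}.
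\]
\end{theorem}

\begin{proposition}\label{P:small}
Fix $\lambda\in(0,1)$ and let $\alpha\to0$. Then
\[
\sup_m\FDR^*_m(\mathrm{id},\lambda)=\{1+o(1)\}\,\alpha\log(1/\alpha),
\]
and every universal $(\xi,\lambda)$ has $\inf_{\beta\ge\alpha}\xi(\beta)/\beta\le\{1+o(1)\}/\log(1/\alpha)$.
\end{proposition}

Without a cutoff, Lemma \ref{L:tail} is replaced by a bound on factorial moments. Write $(v)_q=v(v-1)\cdots(v-q+1)$ and $V(\beta)=|I_0\cap\cR(\beta,P)|$.

\begin{lemma}\label{L:mom}
If B1 and B2 hold with $L=V$ and the true null $p$-values are mutually independent, then $E(V(\beta))_q\le(q\beta)^q$ for all $\beta>0$ and all integers $q\ge1$.
\end{lemma}

\begin{theorem}\label{T:nocut}
Fix $\alpha\in(0,1)$, and let $c_m$ be the supremum of the $c\in(0,1]$ for which $\FDR^*_m(c\cdot\mathrm{id},1)\le\alpha$. Then
\[
c_m=\frac{1+o(1)}{e\log\log m}\qquad\text{as }m\to\infty.
\]
Moreover, no pair $(\xi,1)$ with $\liminf_{\beta\to\infty}\xi(\beta)/\beta>0$ is universal.
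\end{theorem}

Thus independence and monotonicity alone reduce the loss from a factor $\log m$ to a factor $e\log\log m$. Any cutoff $\lambda<1$ removes the dependence on $m$ altogether.

\section{Application to a Directed Acyclic Graph}

Let the hypotheses be the vertices of a DAG. Given critical constants $\alpha_1,\dots,\alpha_m$, the DAG testing procedure of GLR rejects $H_i$ when $P_j\le\alpha_j$ for $j=i$ and for every ancestor $j$ of $i$.

Give each directed path $\gamma$ from a root to a leaf a budget $y_\gamma(\beta)\ge0$. We require only that the budgets are non-decreasing in $\beta$ and that $\sum_\gamma y_\gamma(\beta)\le\beta$. Put $y_i(\beta)=\sum_{\gamma\ni i}y_\gamma(\beta)$ and
\begin{equation}\label{E:dag}
\alpha_i(\beta)=
\begin{cases}
y_i(\beta)/\{1+y_i(\beta)\}&\text{if $H_i$ is not a leaf},\\
y_i(\beta)&\text{if $H_i$ is a leaf}.
\end{cases}
\end{equation}
The shares $y_\gamma(\beta)/\beta$ may change with the level, as the optimal weights of Roquain and van de Wiel (2009) do in the unstructured case.

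\begin{corollary}\label{C:dag}
For every DAG and all such budgets, the DAG testing procedure with constants (\ref{E:dag}) satisfies B1 and B2 with $L=V$. With $\xi$ given by (\ref{E:xi}) for $\kappa=1$, the corresponding $(\xi,\lambda)$-GELS procedure therefore controls the FDR at level $\alpha$ under Assumption \ref{A:ind}. It rejects a hypothesis only if it rejects all of its ancestors.
\end{corollary}

\begin{remark}\rm
Suppose that there are $\ell$ leaves. Give each the budget $\beta/\ell$, and divide budgets equally among parents when moving upward. Then $y_i(\beta)=\beta\ell_i/\ell$, with $\ell_i$ as in GLR, and (\ref{E:dag}) gives the constants of their Corollary 4.1. These can violate C2 (GLR, Remark 3.6). GLR therefore introduce a tuning parameter, which we call $\theta$, and test a non-leaf at $\min(\theta,\beta/\ell)\,\ell_i/(1+\theta\ell_i)$. If $\beta\to\infty$ and $\beta\ell_i/\ell\to0$, the ratio of our constant $\alpha_i(\xi(\beta))$ to theirs is at least $\{1-o(1)\}(1+\theta\ell_i)$ at a non-leaf and at least $1-o(1)$ at a leaf. At small levels their constants can be larger, so neither procedure dominates the other. \qed
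\end{remark}

\section{Conclusion}

Under independence, and after a cutoff, FDR control reduces to PFER control for every monotone procedure. The relative cost in level is of order $\log\log\beta/\log\beta$, and no universal deflation has a cost of smaller order.

We have not optimized the constants, and they are large. The second case of (\ref{E:xi}) begins above $e^{24\tau}$, so at present-day values of $m$ dividing the level by $1+\log m$ costs less than using (\ref{E:xi}). For single step base procedures the bound of Barber and Samworth (2025) is better than ours at small levels. Whenever condition C can be checked directly, no deflation is needed. It remains open to find the best constant between $\lambda^2/80$ and $48/(1-\lambda)$ in the FDR case, and to find a good universal deflation at moderate levels.

\section{Proofs}

\subsection{Two Elementary Facts}

Put $L_S(\beta)=\Lambda(S\cap\cR(\beta,(U^S)^\lambda))$. Since $p^\lambda\ge p$, conditions B1 and B2 give $EL_S(\beta)\le\beta$.

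Suppose that the true null $p$-values are mutually independent, with distribution functions $F_i$. The randomized probability integral transform gives independent uniform variables $U_i\le F_i(P_i)\le P_i$, $i\in I_0$, on an extended probability space. Then $U^{I_0}\le P$. The map $p\mapsto p^\lambda$ is non-decreasing, so B1 gives
\begin{equation}\label{E:couple}
L^\lambda(\beta)\le L_{I_0}(\beta)\quad\text{for all }\beta>0,\qquad\text{and hence}\qquad EL^\lambda(\beta)\le\beta .
\end{equation}
This also holds for $\lambda=1$.

The second fact is the integration behind the usual logarithmic correction. Suppose that $X(\beta)\ge0$ is non-decreasing in $\beta$ and that $EX(\beta)\le K\beta^q$ on $[a,b]$, where $a,q>0$. For $\beta\in[a,b]$,
\[
\frac{X(\beta)}{\beta^q}=X(\beta)\Big(b^{-q}+q\int_\beta^bx^{-q-1}dx\Big)\le\frac{X(b)}{b^q}+q\int_a^b\frac{X(x)}{x^{q+1}}\,dx .
\]
Taking expectations gives
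\begin{equation}\label{E:harm}
E\sup_{a\le\beta\le b}X(\beta)/\beta^q\le K\{1+q\log(b/a)\}.
\end{equation}

\subsection{Proof of Proposition \ref{P:exact}}

Put $Y_r=L_r/\beta_r$, so that $W(N)L_N=\alpha Y_N$. Under condition C, since $\{N\ge r\}$ is a decreasing set,
\[
EY_N\le\sum_{r=0}^mQ_r(N=r)=1+\sum_{r=1}^m\{Q_r(N\ge r)-Q_{r-1}(N\ge r)\}\le1 .
\]
This is the summation by parts used by GLR.

Conversely, suppose that $EY_N\le1$ for all non-increasing $N$. Let $\Omega$ be the convex set of tuples $(\phi_1,\dots,\phi_m)$ of continuous non-increasing real functions on $[0,1]^m$. Set $\phi_0=1$, $\phi_{m+1}=0$ and $d_r=\phi_r-\phi_{r+1}$. If all $d_r\ge0$, then $N_u=\#\{1\le r\le m:\phi_r>u\}$ is non-increasing and $\int_0^1\ind{N_u=r}\,du=d_r$. Hence $\sum_rE\{Y_rd_r(P)\}\le1$ on $\Omega$ subject to the constraints $d_r\ge0$.

We use the Lagrange multiplier theorem (Luenberger, 1969, Section 8.3). It states that a convex program with finite value, whose constraint lies in the interior of the positive cone of a normed space at some point, has a positive continuous linear multiplier with no duality gap. Here the space is $C([0,1]^m)^{m+1}$, and $\phi_r=1-r/(m+1)$ is such a point. By the Riesz representation theorem, there are finite measures $\nu_r\ge0$ such that the measures $Q_r(A)=E(Y_r\ind{P\in A})+\nu_r(A)$ satisfy
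\[
1\ge\sum_{r=0}^m\int d_r\,dQ_r=Q_0([0,1]^m)+\sum_{r=1}^m\int\phi_r\,d(Q_r-Q_{r-1})\qquad\text{on all of }\Omega .
\]
Taking $\phi_1=\dots=\phi_m=0$ shows that $Q_0$ has mass at most one. Scaling a single $\phi_r$ shows that $\int\phi\,dQ_r\le\int\phi\,dQ_{r-1}$ for every continuous non-increasing $\phi$. With $\phi=\pm1$, all the $Q_r$ have equal mass. Adding the same multiple of $\delta_0$ to each makes them probability measures, and (i) holds.

For a nonempty closed decreasing set $A$, take $\phi=\{1-n\,\mathrm{dist}_\infty(\cdot,A)\}_+$ and let $n\to\infty$ to get $Q_r(A)\le Q_{r-1}(A)$. The downward closure of a compact set is compact, so inner regularity extends this to all decreasing Borel sets. This is (ii). \qed

\subsection{Proof of Lemma \ref{L:tail}}

By (\ref{E:couple}), it suffices to prove the bound for $L_S=L_S(\beta)$ and every $S$. Let
\[
q=2\rho=\frac{\log\beta}{6\tau}\ge2,\qquad\eta=\frac{q\kappa}{\beta}=(1-\lambda)\frac{\log\beta}{6\beta}.
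\]
Since $\log\beta\ge12$,
\begin{equation}\label{E:eta}
\eta/(1-\lambda)\le\beta^{-1/2},\qquad2\eta\le1/\log\beta,\qquad e^\eta\le6/5 .
\end{equation}
For $a\ge\beta$ and $v\ge0$, define
\[
h_a(v)=\frac{v^q}{v^q+a^q},\qquad\mu_S(a)=Eh_a(L_S),\qquad\mu(a)=\max_{S\subseteq[m]}\mu_S(a).
\]
In Steps 1--3 we fix $a\ge\beta$ and a set $S$ that attains this maximum. Writing $h=h_a$ and $f=h(L_S)$, we prove that
\begin{equation}\label{E:key}
\Var(f)\le E\{f(1-f)\}.
\end{equation}

\medskip
\emph{Step 1: the effect of not counting one hypothesis.} For $j\in S$, let
\[
g_j=h\Big(\Lambda\big((S\setminus\{j\})\cap\cR(\beta,(U^S)^\lambda)\big)\Big),\qquad\Delta_j=f-g_j\ge0 .
\]
We have $h(v)\le v/a$ and $h'(v)=qh(v)\{1-h(v)\}/v$. So $h$ and $-\log(1-h)$ both have derivative at most $q/a$. Let $0\le u\le v$ with $v>0$ and $v-u\le\kappa$. Then $h(v)-h(u)\le\eta$ and $1-h(u)\le e^\eta\{1-h(v)\}$, and therefore
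\[
h(v)-h(u)=h(v)\{1-h(u)\}\{1-(u/v)^q\}\le qe^\eta h(v)\{1-h(v)\}\frac{v-u}{v}.
\]
Applying (\ref{E:reg}) with $v=L_S$ gives
\begin{equation}\label{E:delta}
\Delta_j\le\eta,\qquad\sum_{j\in S}\Delta_j\le\kappa qe^\eta f(1-f).
\end{equation}
If $L_S=0$, all the $\Delta_j$ vanish and (\ref{E:delta}) is trivial.

\medskip
\emph{Step 2: the effect of one $p$-value on the other decisions.} Write $g_j(u)$ for $g_j$ with $U_j$ set to $u$ and the other coordinates unchanged. This function is non-increasing, and it equals $g_j(1)$ on $(\lambda,1]$. Also $g_j(0)=h(L_{S\setminus\{j\}})$. Put $D_j=E\{g_j(0)-g_j(1)\}$. By independence and the maximality of $S$,
\begin{equation}\label{E:osc}
(1-\lambda)D_j\le E\{g_j(0)-g_j\}=\mu_{S\setminus\{j\}}(a)-\mu_S(a)+E\Delta_j\le E\Delta_j .
\end{equation}
In particular $D_j\le\beta^{-1/2}$, by (\ref{E:delta}) and (\ref{E:eta}).

\medskip
\emph{Step 3: hypercontractivity.} Write $U_j=\sum_{i\ge1}2^{-i}\omega_{ji}$, where the $\omega_{ji}$ are independent fair bits. The functions $\chi_T=\prod_{(j,i)\in T}(-1)^{\omega_{ji}}$, for finite $T\subset S\times\{1,2,\dots\}$, form an orthonormal basis of the square integrable functions of the bits. Let $\hat g(T)=E(g\chi_T)$. The Bonami--Beckner inequality (see O'Donnell, 2014, Chapter 9) states that
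\begin{equation}\label{E:bon}
\sum_Ts^{|T|}\hat g(T)^2\le\big(E|g|^{1+s}\big)^{2/(1+s)},\qquad0\le s\le1 .
\end{equation}
It extends from finitely many bits to bounded functions of countably many by martingale convergence.

Define the nonnegative quadratic forms
\[
\cE_j(g)=\sum_{i\ge1}\ \sum_{T\ni(j,i)}\frac{\hat g(T)^2}{|T|}.
\]
Then $\cE_j(g)\le Eg^2$ and $\sum_{j\in S}\cE_j(f)=\Var(f)$. Since $f=\Delta_j+g_j$,
\begin{equation}\label{E:split}
\Var(f)\le2\sum_{j\in S}E\Delta_j^2+2\sum_{j\in S}\cE_j(g_j).
\end{equation}

Let $\partial_{ji}$ be the value of $g_j$ at $\omega_{ji}=0$ minus its value at $\omega_{ji}=1$, and put $u_{ji}=E\partial_{ji}$. Then $0\le\partial_{ji}\le1$. The first $i-1$ bits of $U_j$ select one of $2^{i-1}$ equally likely dyadic intervals, and $\partial_{ji}$ is at most the decrease of $g_j(\cdot)$ across that closed interval. These decreases sum to $g_j(0)-g_j(1)$. Hence
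\[
u_{ji}\le2^{1-i}D_j\le\beta^{-1/2}.
\]
Next, $\partial_{ji}=2\sum_{T\ni(j,i)}\hat g_j(T)\chi_{T\setminus\{(j,i)\}}$. Using $1/|T|=\int_0^1s^{|T|-1}ds$, then (\ref{E:bon}), and then $\partial_{ji}^{1+s}\le\partial_{ji}$, we obtain
\[
\sum_{T\ni(j,i)}\frac{\hat g_j(T)^2}{|T|}\le\frac14\int_0^1u_{ji}^{2/(1+s)}ds\le\frac{u_{ji}}4\int_0^1\beta^{-(1-s)/4}ds\le\frac{u_{ji}}{\log\beta}.
\]
Summing over $i$ gives $\cE_j(g_j)\le2D_j/\log\beta$. Insert this in (\ref{E:split}), and use (\ref{E:osc}), (\ref{E:delta}) and (\ref{E:eta}):
\[
\Var(f)\le\Big\{2\eta+\frac{4}{(1-\lambda)\log\beta}\Big\}\sum_{j\in S}E\Delta_j
\le\frac{5}{(1-\lambda)\log\beta}\cdot\frac65\,\kappa q\,E\{f(1-f)\}.
\]
The coefficient on the right is $6\tau q/\log\beta=1$. This proves (\ref{E:key}).

\medskip
\emph{Step 4: integration in $a$.} At a maximizing set $S$, (\ref{E:key}) gives
\[
\mu(a)\{1-\mu(a)\}=\Var(f)+E\{f(1-f)\}\le2E\{f(1-f)\},
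\]
while differentiation gives $a\mu_S'(a)=-qE\{f(1-f)\}$. The function $\mu$ is a maximum of finitely many smooth functions with values in $[0,1)$, so it is locally Lipschitz. At any $a>\beta$ where it is differentiable, $\mu'(a)=\mu_S'(a)$ for each maximizer $S$, because $\mu-\mu_S$ has a minimum there. Thus $a\mu'\le-\rho\mu(1-\mu)$ almost everywhere. It follows that
\[
a^\rho\,\frac{\mu(a)}{1-\mu(a)}\quad\text{is non-increasing on }[\beta,\infty).
\]
Let $a_0=\beta(1+1/\rho)$. By Markov's inequality, $\Pr(L_S\le a_0)\ge1/(\rho+1)$ for every $S$. On this event $h_{a_0}(L_S)\le1/2$, so $1-\mu(a_0)\ge1/\{2(\rho+1)\}$. For every $S$ and every $t\ge1+1/\rho$, we conclude that
\[
\Pr(L_S\ge t\beta)\le2\mu(t\beta)\le4(\rho+1)\Big(\frac{1+1/\rho}{t}\Big)^\rho\le4e(\rho+1)t^{-\rho}.
\]
For smaller $t$, the last expression exceeds one. \qed

\subsection{Proof of Theorem \ref{T:main}}

For $k\ge k_0$, put $\rho_k=\sqrt k/(12\tau)\ge2$, so that $t_k^{-\rho_k}=k^{-2}$. Define
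\[
Z_k=\Big(\frac{L^\lambda(x_k)}{t_kx_k}-1\Big)_+ .
\]
Whenever the true null $p$-values are mutually independent, Lemma \ref{L:tail} gives
\[
EZ_k\le\int_1^\infty4e(\rho_k+1)(st_k)^{-\rho_k}ds=\frac{4e(\rho_k+1)}{(\rho_k-1)k^2}\le\frac{33}{k^2}.
\]
Consequently
\begin{equation}\label{E:Z}
\sum_{j\ge k}EZ_j\le\frac{33}{k-1}\le\frac{34}{k},\qquad k\ge k_0 .
\end{equation}

By Assumption \ref{A:ind}, we may condition on the false null $p$-values and treat them as constants. All coordinates of $P$ are then independent. We verify condition C for $L_r=L^\lambda(\xi(\beta_r))$.

Let $Z_{k_0-1}$ be the maximum of $L_r/\beta_r$ over the $r$ with $\beta_r<b_{k_0}$, or $0$ if there is no such $r$. By (\ref{E:xi}), (\ref{E:couple}) and (\ref{E:harm}) with $q=1$, we have $EZ_{k_0-1}\le0.9$. For $k\ge k_0-1$, set
\[
G_k=1+\sum_{j\ge k}(Z_j-EZ_j),
\]
so that $EG_k=1$. We claim that $L_r/\beta_r\le G_{k(\beta_r)}$. If $k=k(\beta_r)\ge k_0$, then $\beta_r\ge b_k$, and (\ref{E:Z}) gives
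\[
\frac{L_r}{\beta_r}\le\frac{L^\lambda(x_k)}{b_k}\le\Big(1-\frac{34}k\Big)(1+Z_k)\le1-\frac{34}k+Z_k\le G_k .
\]
If $k(\beta_r)=k_0-1$, then $L_r/\beta_r\le Z_{k_0-1}\le G_{k_0-1}$, because $0.9+34/k_0<1$. This proves the claim. Hence $Q_r(A)=E(G_{k(\beta_r)}\ind{P\in A})$ defines probability measures that satisfy (i).

Harris's inequality (Harris, 1960) states that two bounded non-increasing functions of independent real random variables have nonnegative covariance. By B1, each $Z_k$ is a non-increasing function of $P$. So for a decreasing Borel set $A$,
\[
E\{(G_k-G_{k+1})\ind{P\in A}\}=\mathrm{Cov}(Z_k,\ind{P\in A})\ge0 .
\]
Since $k(\beta_r)$ is non-decreasing in $r$, (ii) holds. Proposition \ref{P:exact} with $N=R$ now gives $E(W(R)L)\le\alpha$.

It remains to estimate $\xi$. If $k=k(\beta)\ge k_0$, then $b_k\le\beta<b_{k+1}$. As $\beta\to\infty$, this gives $\log\beta=\sqrt k+o(1)$ and
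\[
\log\frac{\beta}{\xi(\beta)}=\frac{24\tau\log k}{\sqrt k}+O(k^{-1/2}),
\]
which proves (\ref{E:rate}). For $\beta\ge b_{k_0}$ we have $\xi(\beta)/\beta\ge\inf_{k\ge k_0}x_k/b_{k+1}>0$. For $\beta<b_{k_0}$, the ratio is at least the smaller of $x_{k_0}/b_{k_0}$ and $0.9/\{1+\log(b_{k_0}/\alpha)\}$. These bounds give the last assertion. \qed

\subsection{Proof of Theorem \ref{T:max}}

For $k\ge k_0$, the numbers $s_k=t_kx_k/x_{k-1}$ decrease to $1$, and $s_k=1+O(k^{-1/2}\log k)$. If $x_{j-1}\le\beta\le x_j$, then $L^\lambda(\beta)/\beta\le L^\lambda(x_j)/x_{j-1}\le s_j(1+Z_j)$. Therefore
\begin{equation}\label{E:sup}
\sup_{\beta\ge x_{k-1}}\frac{L^\lambda(\beta)}{\beta}\le s_k\Big(1+\sum_{j\ge k}Z_j\Big).
\end{equation}
The right-hand side is at least $1$, and by (\ref{E:Z}) its expectation is at most $s_k(1+34/k)$. Choosing $k$ with $x_{k-1}\le a<x_k$ proves (\ref{E:max2}).

For (\ref{E:max1}), use (\ref{E:sup}) with $k=k_0$, and add the bound $1+\log(x_{k_0-1}/\alpha)$ that (\ref{E:harm}) gives on $[\alpha,x_{k_0-1}]$. Finally, the undeflated procedure has $W(R)L=\alpha L^\lambda(\beta_R)/\beta_R$ with $\beta_R\ge\alpha$. \qed

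\subsection{Proof of Theorem \ref{T:rate}}

All three lower bounds use the following consequence of Definition \ref{D:gels}. Call $\bigcup_\beta\cR(\beta,P^\lambda)$ the \emph{final set}. If it has $n\ge1$ elements, and the base procedure already rejects all of them at level $\xi(\alpha n)$, then the $(\xi,\lambda)$-GELS procedure rejects exactly the final set.

We first construct an event whose probability cannot be pushed close to one by setting a few $p$-values to zero. It is a threshold variant of the tribes function of Ben-Or and Linial (1985).

\begin{lemma}\label{L:gate}
Fix $\lambda\in(0,1)$. For every large integer $N$ there are an integer $N'\le N$ with $N-N'=O(\log N)$ and a decreasing set $B\subseteq[0,1]^{N'}$, determined by the indicators $\ind{p_i\le\lambda}$, such that $\Pr(U^{[N']}\in B)\ge1/2$ and
\[
|S|\Pr(U^S\in B)\le N\{1-\lambda^2\varepsilon(N)/9\}\qquad\text{for all }S\subseteq[N'] .
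\]
\end{lemma}

\noindent\emph{Proof.} For a positive integer $w$, let $s=\lfloor\lambda w/4\rfloor$. Say that a group of $w$ coordinates \emph{fails} if at most $s$ of them are at most $\lambda$. If $z$ of the coordinates are zero and the rest are independent uniform, the probability of failure is
\[
F_w(z)=\Pr\{\mathrm{Bin}(w-z,\lambda)\le s-z\}.
\]
We have $F_w(0)\ge(1-\lambda)^w$ and $F_{w+1}(0)\ge(1-\lambda)F_w(0)$. Hoeffding's inequality gives $F_w(0)\le e^{-\lambda^2w}$.

Let $w$ be the least positive integer with $NF_w(0)\le w/2$. Then $w\to\infty$ as $N\to\infty$, and $w\le\lceil\lambda^{-2}\log(2N)\rceil$. Put $n=\lfloor N/w\rfloor$ and $N'=nw$. By minimality, $NF_w(0)>(1-\lambda)(w-1)/2$. So for large $N$,
\begin{equation}\label{E:nF}
(1-\lambda)/8\le nF_w(0)\le1/2 .
\end{equation}
Divide $[N']$ into $n$ groups of size $w$, and let $B$ be the event that no group fails. By (\ref{E:nF}), $\Pr(U^{[N']}\in B)\ge1/2$.

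Let $\pi(v,k)=\Pr\{\mathrm{Bin}(v,\lambda)=k\}$ and $z_0=\lfloor(\log w)/4\rfloor$. For large $w$, $1\le k\le s$ and $0\le z<z_0$,
\[
\frac{\pi(w,k-1)}{\pi(w,k)}=\frac{k(1-\lambda)}{(w-k+1)\lambda}\le\frac13,\qquad
\frac{\pi(w-z-1,s-z-1)}{\pi(w-z,s-z)}=\frac{s-z}{(w-z)\lambda}\ge\frac15 .
\]
The first inequality gives $F_w(0)\le\frac32\pi(w,s)$. The second then gives
\begin{equation}\label{E:Fz}
F_w(z)\ge5^{-z}\pi(w,s)\ge\tfrac23w^{-1/2}F_w(0),\qquad0\le z\le z_0 .
\end{equation}

Put $\delta=z_0/(2w)$. If $S$ omits at least $nz_0/2$ indices, then $|S|\le N'(1-\delta)$. Otherwise at least $n/2$ groups contain at most $z_0$ omitted indices each. In that case (\ref{E:nF}) and (\ref{E:Fz}) give, for large $w$,
\[
\Pr(U^S\in B)\le\exp\{-(1-\lambda)/(24\sqrt w)\}\le1-\delta .
\]
In both cases $|S|\Pr(U^S\in B)\le N(1-\delta)$. Finally, $\delta\sim(\log w)/(8w)$, and the upper bound on $w$ gives $\delta\ge\{1-o(1)\}\lambda^2\varepsilon(N)/8$. \qed

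\medskip
We now prove the theorem. Let $c=\lambda^2/80$, and suppose that $\xi(\alpha r)\ge\alpha r\{1-c\varepsilon(r)\}$ for all large $r$. Fix a large $r$, write $\varepsilon=\varepsilon(r)$, and put
\[
u_1=\alpha r(1-c\varepsilon),\qquad u_2=\alpha r^2(1-c\varepsilon),\qquad N=\lfloor\alpha r^2(1+2c\varepsilon)\rfloor .
\]
Then $\xi(\alpha r)\ge u_1$. Also $\xi(\alpha r^2)\ge u_2$, since $\varepsilon(r^2)\le\varepsilon$. Take $N'$ and $B$ from Lemma \ref{L:gate}. Since $\varepsilon(N)\sim\varepsilon/2$, we have $\lambda^2\varepsilon(N)/9\ge4c\varepsilon$ for large $r$.

Let $m=r^2$. Partition $[m]$ into sets $A_1,A_1',A_2,A_2'$ with $|A_1|=\lfloor u_1\rfloor$, $|A_1|+|A_1'|=r$ and $|A_2|=N'$. This is possible for large $r$ because $\alpha<1$. The base procedure makes the following rejections and no others.
\begin{itemize}
\item If $\beta\ge u_1$, it rejects $A_1$ and the indices in $A_1'$ whose $p$-value is zero.
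\item If $\beta\ge u_2$ and $(p_i)_{i\in A_2}\in B$, it also rejects $A_2$ and the indices in $A_2'$ whose $p$-value is zero.
\end{itemize}
It satisfies B1 and is unaffected by the cutoff. A uniform $p$-value is almost surely nonzero. So under $U^S$ the expected number of false rejections is $0$ for $\beta<u_1$ and at most $u_1$ for $\beta<u_2$. For $\beta\ge u_2$ and large $r$, it is at most
\[
\alpha r+\alpha r^2(1+2c\varepsilon)(1-4c\varepsilon)\le u_2 .
\]
Thus B2 holds.

Take $I_0=A_1\cup A_2$ and $P=U^{I_0}$, and let $\pi\ge1/2$ be the probability that $(P_i)_{i\in A_2}\in B$. On this event the final set is $[m]$, and it is rejected at level $u_2\le\xi(\alpha r^2)$. Otherwise the final set is $A_1\cup A_1'$, and it is rejected at level $u_1\le\xi(\alpha r)$. Therefore
\begin{align*}
\FDR&\ge(1-\pi)\frac{\lfloor u_1\rfloor}{r}+\pi\frac{N'}{r^2}\\
&\ge\alpha\{(1-\pi)(1-c\varepsilon)+\pi(1+2c\varepsilon)\}-O(1/r)\ \ge\ \alpha(1+c\varepsilon/2)-O(1/r).
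\end{align*}
This exceeds $\alpha$ for large $r$, so $(\xi,\lambda)$ is not universal. \qed

\subsection{Proof of Proposition \ref{P:small}}

Let $a\in(0,\lambda]$ be small, and suppose that $\xi(\alpha r)\ge ar$ for all $r\ge1$. Put $K=\lfloor1/\{a\log(1/a)\}\rfloor$ and $m=2K-1$. At level $\beta$, reject each $j\le\min(K,\beta/a)$ with $p_j\le a$. If $k$ is the largest such $j$, also reject those of $K+1,\dots,K+k-1$ whose $p$-value is zero. This rule satisfies B1 and is unaffected by the cutoff. It satisfies B2 because $a\lfloor\beta/a\rfloor\le\beta$.

Take $I_0=[K]$ and $P=U^{I_0}$. For each $k\le K$, the largest $j\le K$ with $P_j\le a$ equals $k$ with probability at least $a(1-Ka)$. The final set then consists of $V\ge1$ true and $k-1$ false hypotheses. It is rejected at level $ak\le\xi(\alpha(V+k-1))$. Since $V/(V+k-1)\ge1/k$,
\[
\FDR\ge a(1-Ka)\sum_{k=1}^K\frac1k=\{1-o(1)\}\,a\log(1/a)\qquad\text{as }a\to0 .
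\]
Taking $a=\alpha$ and using Theorem \ref{T:max} proves the first assertion. For the second, let $c=\min\{1,\inf_\beta\xi(\beta)/\beta\}$. If $c>0$, take $a=c\alpha$. Universality then forces $\{1-o(1)\}\,c\log(1/\alpha)\le1$. \qed

\subsection{Proof of Lemma \ref{L:mom}}

We use a standard decoupling device. Let $V_S=|S\cap\cR(\beta,U^S)|$. By (\ref{E:couple}) with $\lambda=1$, it suffices to bound $E(V_S)_q$. Assign the elements of $S$ to classes $S_1,\dots,S_q$ uniformly at random, independently of each other and of the $U_i$.

Given the classes, the variables $V_{S_1},\dots,V_{S_q}$ are functions of disjoint sets of the $U_i$. They are therefore independent, and B2 gives $E\prod_gV_{S_g}\le\beta^q$. On the other hand, let $A=S\cap\cR(\beta,U^S)$. By B1, $V_{S_g}\ge|A\cap S_g|$. Given the $U_i$, the expectation of $\prod_g|A\cap S_g|$ is $(|A|)_q\,q^{-q}$. Hence $E(V_S)_q\le(q\beta)^q$. \qed

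\subsection{Proof of Theorem \ref{T:nocut}}

Fix $\delta\in(0,1)$.

\emph{Lower bound on $c_m$.} Let $c=(1-\delta)/(e\log\log m)$, $a=c\alpha$ and $q=\lceil\log\log m\rceil$. The base procedure is run at level $a(R\vee1)\in[a,m]$, so $\FDR\le aE\sup_{a\le\beta\le m}V(\beta)/\beta$. On $[a,q]$, apply (\ref{E:harm}) with exponent $1$. On $[q,m]$, use $V\le q+\{(V)_q\}^{1/q}$, Jensen's inequality, Lemma \ref{L:mom}, and (\ref{E:harm}) with exponent $q$. This gives
\[
\FDR\le a\big\{2+\log(q/a)+q(1+q\log m)^{1/q}\big\}=a\{e+o(1)\}\log\log m .
\]
The right-hand side is below $\alpha$ for large $m$.

\emph{Upper bound on $c_m$.} Let $a=(1+\delta)\alpha/(e\log\log m)$. We show that, for large $m$, $\FDR^*_m(\xi,1)>\alpha$ whenever $\xi(\alpha r)\ge ar$ for all $r\ge1$. This also proves the last assertion of the theorem, since a function $\xi$ as described there has $\inf_\beta\xi(\beta)/\beta>0$.

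Choose $\gamma$ with $\alpha<\gamma<\min\{1,(1+\delta)\alpha\}$, and an integer $D\ge2$ with $(1+\delta)\alpha(1-1/D)^3\ge\gamma$. Let $J$ be the largest integer with $D^J(2+1/\gamma)\le m$. For $1\le j\le J$, put
\[
y=(1-1/D)\log\log m,\qquad u_j=\frac{D^j}{(1-1/D)ey},\qquad n_j=\lfloor D^j(1/\gamma-1)\rfloor .
\]
Take disjoint blocks $A_1,\dots,A_J\subset[m]$ with $|A_j|=D^j$. At least $n_J$ indices remain, and we call them spare. Block $j$ is \emph{active} at level $\beta$ if $\beta\ge u_j$ and $p_i\le\exp(-y/D^j)$ for all $i\in A_j$. For each active $j$, the base procedure rejects $A_j$ and those of the first $n_j$ spare indices whose $p$-value is zero.

Condition B1 is clear. Under $U^S$, a block with $|S\cap A_j|=s$ contributes at most $s\exp(-ys/D^j)\le D^j/(ey)$ expected false rejections. It contributes none at levels below $u_j$. Since $\sum_{i\le j}D^i/(ey)\le u_j$, condition B2 holds.

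Take $I_0=\bigcup_jA_j$ and $P=U^{I_0}$. The blocks become active independently, each with probability $e^{-y}$. Since $Je^{-y}\to\infty$, some block becomes active with probability tending to one. Let $j$ be the largest index of such a block. The final set consists of $V\ge D^j$ true and $n_j$ false hypotheses, and it is rejected at level $u_j$. By the choice of $D$,
\[
a(V+n_j)\ge a(D^j/\gamma-1)\ge a(1-1/D)D^j/\gamma\ge u_j .
\]
So the procedure rejects the final set, and $V/R\ge D^j/(D^j+n_j)\ge\gamma$. Hence $\FDR\ge\gamma-o(1)>\alpha$. \qed

\subsection{Proof of Corollary \ref{C:dag}}

Condition B1 is immediate. The proof of B2 is a pathwise form of the flow argument of GLR. Fix $\beta$ and $S$, and let $\pi_i$ be the probability that $H_i$ is rejected under $U^S$. If $i\in S$ and $y_i=0$, then $\pi_i=0$. Hence
\[
\sum_{i\in S}\pi_i=\sum_{\gamma:\,y_\gamma>0}y_\gamma\sum_{i\in S\cap\gamma}\frac{\pi_i}{y_i}.
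\]
List $S\cap\gamma$ from the root downward as $i_1,\dots,i_n$, and put $v_k=\alpha_{i_1}\cdots\alpha_{i_k}$, with $v_0=1$. By independence, $\pi_{i_k}\le v_k$. If $i_k$ is not a leaf, then $\alpha_{i_k}/y_{i_k}=1-\alpha_{i_k}$, so $\pi_{i_k}/y_{i_k}\le v_{k-1}-v_k$. If $i_k$ is a leaf, then $k=n$ and $\pi_{i_k}/y_{i_k}\le v_{k-1}$. By telescoping, each inner sum is at most $1$. Thus $\sum_{i\in S}\pi_i\le\sum_\gamma y_\gamma\le\beta$, and Theorem \ref{T:main} applies. The statement about ancestors holds for the base procedure at every level. \qed

\end{document}
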